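\documentclass{amsart}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,hyperref}
\usepackage[round, authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title[Strict physicality beyond the corotational case]{Strict physicality of nematic liquid crystal flow beyond the corotational case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Beris--Edwards system for nematic liquid crystals on the torus, with the singular Ball--Majumdar potential and an arbitrary flow-alignment parameter $\xi$.
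A solution is strictly physical if the eigenvalues of its order parameter keep a positive distance from the ends of their admissible range. This has been known in the corotational case $\xi=0$.
We regard the order parameter as the mean of a log-linear density on the sphere and use a Lyapunov argument resembling one in the analysis of entropy-regularized softmax policy gradient.
The new ingredient is a bound on the inverse Fisher information in the directions generated by the flow, where it grows linearly rather than quadratically in the natural parameter.
In two space dimensions we prove, for every $\xi\in\R$ and all data of finite energy, that the weak solution is unique, becomes smooth instantly, and is strictly physical uniformly for $t\ge\tau>0$.
In three dimensions we construct a weak solution that is smooth and strictly physical outside a compact set of times of zero $\frac12$-dimensional Hausdorff measure.
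In both cases the solution converges to a single equilibrium.
\end{abstract}

\maketitle

\section{Introduction}

\textbf{Overview:}
The local state of a nematic liquid crystal is described by the matrix $Q=\int(p\otimes p-I/n)\,\pi(\dd p)$, where $\pi$ is the law of the molecular axis $p\in\mathbb S^{n-1}$.
If $\pi$ has a density, then all eigenvalues of $Q$ lie in $(-\frac1n,1-\frac1n)$, and such a $Q$ is called physical.
To build this constraint into the energy, \citet{ball2010}, following \citet{katriel1986}, use the potential
\begin{equation}\label{eq:psi}
\psi(Q)=\inf\Big\{\KL(\pi|\mu):\ \textstyle\int(p\otimes p-I/n)\,\pi(\dd p)=Q\Big\},
\end{equation}
where $\mu$ is the uniform probability measure on the sphere. It is finite exactly for physical $Q$.
The model of \citet{beris1994} couples $Q$ to an incompressible velocity field $u$:
\begin{equation}\label{eq:BE}
\begin{aligned}
\partial_tQ+u\cdot\nabla Q&=S_Q\nabla u+\Gamma H, & H&=L\Delta Q-\vartheta D\psi(Q)+\kappa Q,\\
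\partial_tu+u\cdot\nabla u+\nabla P&=\nu\Delta u-\dv\big(L\nabla Q\odot\nabla Q+S_Q^*H\big),\qquad & \dv u&=0.
\end{aligned}
\end{equation}
The linear map $S_Q$, defined in \eqref{eq:S}, is the sum of a rotation by the vorticity and $\xi$ times an alignment by the rate of strain.

Finite energy makes $Q$ physical almost everywhere.
For a regularity theory one needs more, namely that $Q$ stays in a compact set of physical matrices, on which $\psi$ is smooth.
\citet{wilkinson2015} proved this \emph{strict physicality} for $\xi=0$ and deduced global regularity in two dimensions.
When $\xi=0$ the strain does not act on the molecules, so flow alignment is excluded.
To our knowledge, strict physicality and two-dimensional global regularity have remained open for $\xi\ne0$.
We settle both in two dimensions, and we obtain strict physicality at all but a small set of times in three.

\textbf{Outline of the argument to obtain strict physicality:}
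Our scheme has a parallel in reinforcement learning.
\citet{chen2026} study policy gradient for log-linear softmax policies, where the constant in a {\L}ojasiewicz inequality degenerates together with the Fisher information.
They show that the KL divergence is a radially unbounded function of the natural parameter and use it as a Lyapunov function.
This confines the parameter, bounds the log density, bounds the Fisher information from below, and so yields convergence.

The same objects appear in \eqref{eq:BE}.
The infimum in \eqref{eq:psi} is attained by a log-linear measure $\pi_B\propto e^{p\cdot Bp}\mu$. If $G(B)$ denotes its Fisher information, then
\[
\psi(Q)=\KL(\pi_B|\mu),\qquad D\psi(Q)=B,\qquad D^2\psi(Q)=G(B)^{-1}.
\]
Strict physicality therefore says that the natural parameter $B(t,x)$ is bounded.
In \citet{chen2026} all states share one parameter, and a bound on the averaged KL divergence suffices.
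Here every point $x$ has its own parameter, so we need a pointwise bound. Along \eqref{eq:BE},
\begin{equation}\label{eq:introKL}
(\partial_t+u\cdot\nabla-\Gamma L\Delta)\KL(\pi_B|\mu)\le S_Q^*B:\nabla u+C .
\end{equation}
The coefficient of $\nabla u$ appears to be of size $|B|$. In fact
\[
S_Q^*B=\xi\big(nQ+2G(B)B\big),\qquad G(B)B=\nabla_B\KL(\pi_B|\mu).
\]
The last quantity is the softmax policy gradient of the KL regularizer, and it is bounded.
Hence \eqref{eq:introKL} confines $B$ as long as $\|\nabla u\|_{L^2}$ stays bounded.

To bound $\|\nabla u\|_{L^2}$ we differentiate $\cA=L\|\nabla u\|_{L^2}^2+\|H\|_{L^2}^2$.
This produces the term $\int S_Q\nabla u:G(B)^{-1}S_Q\nabla u$, which must be estimated before $B$ is known to be bounded.
The norm of $G(B)^{-1}$ is at least of order $|B|^2$, which is too large.
We prove the non-uniform inequality
\begin{equation}\label{eq:introF}
S_QA:G(B)^{-1}S_QA\le C(1+|B|)\,|A|^2\qquad\text{for all matrices }A.
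\end{equation}
Since $\|B\|_{L^2}\le C(1+\|H\|_{L^2})$, it gives $\cA'\le C(1+\cA)^{d-1}\cA$ in space dimension $d$.
This has the same form as the classical enstrophy inequality for the Navier--Stokes equations, and its constant does not depend on how close $Q$ is to the boundary of the physical set.

\textbf{Key differences with the corotational case:}
For $\xi=0$ the flow only rotates $Q$, and $\psi$ is invariant under rotations.
The velocity gradient then drops out of \eqref{eq:introKL}, so one can confine $Q$ first and study regularity afterwards.
For $\xi\neq0$ each of the two steps appears to require the other. Inequality \eqref{eq:introF} lets us carry them out in the opposite order.

\textbf{Literature review:}
For polynomial bulk potentials, global weak solutions and two-dimensional regularity were obtained by \citet{paicu2012,paicu2011} for $\xi=0$ and for small $\xi$.
\citet{cavaterra2016} proved global regularity on the two-dimensional torus for every $\xi$, and \citet{deanna2016} studied uniqueness of two-dimensional weak solutions.
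Strong solutions for general $\xi$ are also treated by \citet{abels2014} and \citet{hieber2024}.
These results use the smoothness of the potential, which does not enforce physicality. See \citet{wu2019} for the effect of the flow on the range of the eigenvalues.

For the potential \eqref{eq:psi}, the closest work is \citet{wilkinson2015}, from which we take the idea of applying a maximum principle to $\psi(Q)$.
\citet{du2020} proved partial regularity in three dimensions, again for $\xi=0$.
\citet{feireisl2014,feireisl2015} constructed weak solutions of non-isothermal models that allow $\xi\ne0$, with $Q$ physical almost everywhere.
\citet{liu2021} studied an anisotropic gradient flow without a fluid.
The blow-up of $\psi$ at the boundary of the physical set is due to \citet{ball2010}. See \citet{taylor2016} for general moment constraints and \citet{lu2022} for the blow-up rates of $\psi$ and $D\psi$.

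We also borrow several techniques.
The approximation scheme and the functional $\cA$ go back to \citet{lin1995}, and \citet{cavaterra2016} use them for the Beris--Edwards system.
Comparing two solutions one derivative below the energy level follows \citet{li2016}.
The treatment of singular times is that of \citet{leray1934} and \citet{scheffer1976}, and the final convergence argument is that of \citet{simon1983}.

\textbf{Main contributions of this paper:}
For every $\xi\in\R$, and without smallness assumptions, we:
\begin{enumerate}
\item Prove \eqref{eq:introF} and show that $S_Q^*B$ is bounded and Lipschitz for the Fisher metric, see Theorem~\ref{thm:fisher}.
\item Prove uniqueness, smoothness and strict physicality of weak solutions in two dimensions, see Theorem~\ref{thm:2d}.
\item Obtain smoothness and strict physicality outside a small compact set of times in three dimensions, see Theorem~\ref{thm:3d}.
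\item Deduce convergence to a single equilibrium, see Theorem~\ref{thm:conv}.
\end{enumerate}

\section{Formulation and main results}

Let $d\in\{2,3\}$, $\T^d=\R^d/\mathbb Z^d$ and $n\ge d$. This includes planar flows with three-dimensional orientations.
Fix $\nu,\Gamma,L,\vartheta>0$, $\kappa\ge0$ and $\xi\in\R$.
Let $E$ be the space of traceless symmetric $n\times n$ matrices, with the inner product $X:Y=\sum_{ij}X_{ij}Y_{ij}$.
For $Q\in E$ we always write $M=Q+I/n$. The physical set is $\cQ=\{Q\in E:M\succ0\}$.

Let $g(p)=p\otimes p-I/n$. For $B\in E$ define
\[
\pi_B(\dd p)=e^{B:g(p)-\Lambda(B)}\mu(\dd p),\qquad \Lambda(B)=\log\int e^{B:g}\,\dd\mu,\qquad G(B)=D^2\Lambda(B).
\]
Thus $\eta:G(B)\eta=\Var_{\pi_B}(\eta:g)$ for $\eta\in E$.
The mean map $D\Lambda$ is a bijection from $E$ to $\cQ$, and its inverse is $B(Q)=D\psi(Q)$, see Section~\ref{sec:basic}.

For $A\in\R^{n\times n}$ with symmetric part $A^{\rm s}$ and antisymmetric part $A^{\rm a}$, and for $H\in E$, set
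\begin{equation}\label{eq:S}
\begin{aligned}
S_QA&=(\xi A^{\rm s}+A^{\rm a})M+M(\xi A^{\rm s}-A^{\rm a})-2\xi(M:A)M,\\
S_Q^*H&=\xi(MH+HM)-2\xi(M:H)M+HM-MH .
\end{aligned}
\end{equation}
Then $S_QA\in E$ and $H:S_QA=S_Q^*H:A$.
In \eqref{eq:BE} we use $(\nabla u)_{ij}=\partial_ju_i$ and $(\nabla Q\odot\nabla Q)_{ij}=\partial_iQ:\partial_jQ$, and the divergence acts on rows.
If $n>d$, then $\nabla u$ is padded with zeros and only the upper left $d\times d$ block of $S_Q^*H$ enters the stress.
The free energy and the total energy are
\[
\cF(Q)=\int_{\T^d}\Big(\tfrac L2|\nabla Q|^2+\vartheta\psi(Q)+\tfrac\kappa2(1-|Q|^2)\Big)\dd x,\qquad \cE(u,Q)=\tfrac12\|u\|_{L^2}^2+\cF(Q).
\]
By \emph{data of finite energy} we mean $(u_0,Q_0)\in L^2\times H^1$ with $\dv u_0=0$, $\int u_0=0$ and $\psi(Q_0)\in L^1$. A Galilean transformation removes the restriction on the mean.

\begin{definition}\label{def:weak}
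A weak solution is a pair $(u,Q)$, with $u$ divergence free and of mean zero and with $Q\in\cQ$ almost everywhere, such that for every $T>0$
\begin{gather*}
u\in C([0,T];H^{-1})\cap L^\infty(0,T;L^2)\cap L^2(0,T;H^1),\\
Q\in C([0,T];L^2)\cap L^\infty(0,T;H^1)\cap L^2(0,T;H^2),\qquad B(Q)\in L^2(0,T;L^2),
\end{gather*}
and \eqref{eq:BE} holds in distributions, the momentum equation being tested with divergence-free fields.
It is regular on a time interval $J$ if it is smooth on $J\times\T^d$ and there are $\delta>0$ and $C_k<\infty$ with
\begin{equation}\label{eq:regular}
Q(t,x)+I/n\succeq\delta I,\qquad \|u(t)\|_{C^k}+\|Q(t)\|_{C^k}\le C_k\qquad(t\in J,\ x\in\T^d,\ k\ge0).
\end{equation}
\end{definition}

The first condition in \eqref{eq:regular} is strict physicality. Since $M$ has trace one, it also keeps the eigenvalues of $Q$ away from $1-\frac1n$.
Our results rest on the following finite-dimensional statement.

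\begin{theorem}[Non-uniform Fisher information bound]\label{thm:fisher}
There is $C=C(n,\xi)$ such that the following hold for all $Q,\tilde Q\in\cQ$, with $B=B(Q)$ and $\tilde B=B(\tilde Q)$.
\begin{enumerate}
\item[(a)] $S_QA:G(B)^{-1}S_QA\le C(1+|B|)|A|^2$ for every $A\in\R^{n\times n}$.
\item[(b)] The matrix $\sigma(Q):=S_Q^*B$ equals $\xi(nQ+2G(B)B)$, and $|\sigma(Q)|\le C$.
\item[(c)] $|\sigma(Q)-\sigma(\tilde Q)|^2\le C\,(B-\tilde B):(Q-\tilde Q)$.
\end{enumerate}
\end{theorem}

This is proved in Section~\ref{sec:pf_fisher}. Part (a) will control the velocity gradient, part (b) the KL divergence, and part (c) the difference of two solutions.
The next lemma is the confinement step of \citet{chen2026}, specialized to the features $g$. See Section~\ref{sec:pf_radial}.

\begin{lemma}[Radial unboundedness and confinement]\label{lem:radial}
For every $K$ there is $R$ such that $\psi(Q)\le K$ implies $Q\in\cQ$ and
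\[
|B(Q)|\le R,\qquad M\succeq n^{-1}e^{-2R}I,\qquad G(B(Q))\succeq e^{-2R}G(0).
\]
The sublevel sets of $\psi$ are compact subsets of $\cQ$.
\end{lemma}

\subsection*{Two space dimensions}

\begin{theorem}[Uniqueness, regularity and strict physicality]\label{thm:2d}
Let $d=2$ and $\xi\in\R$. For all data of finite energy there is exactly one weak solution.
For every $\tau>0$ it is regular on $[\tau,\infty)$.
The constants in \eqref{eq:regular} depend only on $\tau$, the parameters of the model and an upper bound for $\cE(u_0,Q_0)$.
\end{theorem}

The initial order parameter need not be strictly physical. The proof is in Section~\ref{sec:pf_2d}.

\subsection*{Three space dimensions}

\begin{theorem}[Strict physicality outside a small set of times]\label{thm:3d}
Let $d=3$ and $\xi\in\R$. For all data of finite energy there are a weak solution and a compact set $\mathcal T\subset[0,\infty)$ with $\mathcal H^{1/2}(\mathcal T)=0$ such that the solution is regular on every compact interval in $[0,\infty)\setminus\mathcal T$.
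Moreover, it is regular on $[T_0,\infty)$ for some $T_0<\infty$.
\end{theorem}

The proof is in Section~\ref{sec:pf_3d}. We do not prove strict physicality at the times in $\mathcal T$, nor uniqueness in three dimensions.

\subsection*{Convergence to equilibrium}

\begin{theorem}\label{thm:conv}
Let $(u,Q)$ be a solution given by Theorem~\ref{thm:2d} or Theorem~\ref{thm:3d}.
There are $\gamma>0$ and a smooth $Q_\infty:\T^d\to\cQ$ with $L\Delta Q_\infty-\vartheta B(Q_\infty)+\kappa Q_\infty=0$ such that, for every $k$,
\[
\|u(t)\|_{C^k}+\|Q(t)-Q_\infty\|_{C^k}=\mathcal O(t^{-\gamma})\qquad\text{as }t\to\infty.
\]
If the operator $L\Delta-\vartheta G(B(Q_\infty))^{-1}+\kappa$ on $H^2(\T^d;E)$ is injective, then the rate is $\mathcal O(e^{-\gamma t})$.
\end{theorem}

The proof is in Section~\ref{sec:pf_conv}.

\subsection*{Example showing that the Fisher information bound is sharp}

\begin{example}[Nearly perfect alignment]\label{ex:sharp}
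Let $B=b(e_1\otimes e_1-I/n)$ with $b\to\infty$, let $Q=D\Lambda(B)$, and let $A=e_1\otimes e_2-e_2\otimes e_1$. Then
\[
S_QA:G(B)^{-1}S_QA=(2+o(1))\,b,\qquad \|G(B)^{-1}\|\ge c\,b^2 .
\]
So the factor $1+|B|$ in Theorem~\ref{thm:fisher}(a) cannot be improved, and no bound on the smallest eigenvalue of $G(B)$ can yield it.
The calculation is in Section~\ref{sec:ex}.
\end{example}

\section{Proofs}

\subsection{Basic notation}

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_r$ for the norm of $L^r(\T^d)$.
Integrals without a measure are over $\T^d$, and repeated spatial indices are summed.
The letters $c,C$ denote positive constants that may change from line to line.
Unless stated otherwise, they depend only on the parameters of the model.
We have $|g|\le1$, and hence $|Q|\le1$ on $\cQ$.
Since $S_Q$ is a polynomial in $Q$, it is bounded on $\cQ$ together with its derivatives.

\subsection{Basic results on the potential and the approximate system}\label{sec:basic}

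The family $(\pi_B)_{B\in E}$ is a minimal exponential family, and the convex hull of $g(\mathbb S^{n-1})$ is $\overline\cQ$.
By the duality theory of such families \citep[Chapter~3]{wainwright2008}, $G(B)$ is positive definite, $D\Lambda$ is a bijection from $E$ to $\cQ$, and
\[
\psi(Q)=B(Q):Q-\Lambda(B(Q))=\KL(\pi_{B(Q)}|\mu)\qquad(Q\in\cQ).
\]
The inverse function theorem shows that $\psi$ is analytic on $\cQ$, with $D\psi=B$ and $D^2\psi=G(B)^{-1}$.
Outside $\cQ$ we have $\psi=\infty$, because a measure with a density has a positive definite second moment.
The function $\psi$ is convex and nonnegative, and $\psi(0)=0$.

Let $V_N$ be the space of divergence-free trigonometric polynomials of mean zero and degree at most $N$, and let $\Pi_N$ be the orthogonal projection onto $V_N$.
An \emph{approximate solution} is a smooth pair $(u,Q)$, with $u(t)\in V_N$ and $Q(t,x)\in\cQ$, that solves the equation for $Q$ in \eqref{eq:BE} and the projection by $\Pi_N$ of the equation for $u$.
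Along such a solution we write $B=B(Q)$, $G=G(B)$ and
\[
\cA(t)=L\|\nabla u(t)\|_2^2+\|H(t)\|_2^2 .
\]

\begin{lemma}\label{lem:ident}
Approximate solutions, and smooth solutions of \eqref{eq:BE} with values of $Q$ in $\cQ$, satisfy
\begin{gather}
\tfrac{\dd}{\dd t}\cE(u,Q)=-\nu\|\nabla u\|_2^2-\Gamma\|H\|_2^2,\label{eq:energy}\\
\|\nabla^2Q\|_2+\|B\|_2+\|\nabla Q\|_4^2\le C(1+\|H\|_2),\label{eq:elliptic}\\
(\partial_t+u\cdot\nabla-\Gamma L\Delta)\psi(Q)\le S_Q^*B:\nabla u+C.\label{eq:KL}
\end{gather}
\end{lemma}

\begin{proof}
The field $L\dv(\nabla Q\odot\nabla Q)$ differs from $(H:\partial_iQ)_i$ by the gradient of the free energy density.
So for every admissible divergence-free test field $\phi$,
\begin{equation}\label{eq:mom}
\int(\partial_tu+u\cdot\nabla u-\nu\Delta u)\cdot\phi=-\int H:(\phi\cdot\nabla Q)+\int S_Q^*H:\nabla\phi .
\end{equation}
Taking $\phi=u$ and adding $\frac{\dd}{\dd t}\cF(Q)=-\int H:\partial_tQ$ gives \eqref{eq:energy}.

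Since $\partial_jB=G^{-1}\partial_jQ$, integration by parts gives
\[
\|H-\kappa Q\|_2^2=L^2\|\Delta Q\|_2^2+\vartheta^2\|B\|_2^2+2L\vartheta\int\partial_jQ:G^{-1}\partial_jQ .
\]
The last term is nonnegative. Together with $\|\nabla^2Q\|_2=\|\Delta Q\|_2$ and $\|\nabla Q\|_4^2\le C\|Q\|_\infty\|\nabla^2Q\|_2$, this proves \eqref{eq:elliptic}.

By the chain rule, the left-hand side of \eqref{eq:KL} equals
\[
B:S_Q\nabla u-\Gamma L\,\partial_jQ:G^{-1}\partial_jQ-\Gamma\vartheta|B|^2+\Gamma\kappa\,B:Q .
\]
The second term is nonpositive, and the last two add up to at most $\Gamma\kappa^2/(4\vartheta)$.
\end{proof}

\subsection{Proofs of the main results}

\subsubsection{Proof of Theorem~\ref{thm:fisher}}\label{sec:pf_fisher}

\begin{proof}
Parts (a) and (b), and the variance bound \eqref{eq:moments} below, are invariant under orthogonal changes of basis.
To prove them we may assume that $B=\operatorname{diag}(b_1,\dots,b_n)$ with $b_1=\max_ib_i$. Put
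\[
a_i=b_1-b_i\in[0,2|B|],\qquad \rho_i=\frac1{1+a_i},\qquad \varrho=\prod_{i=1}^n\rho_i^{1/2},\qquad U(p)=\sum_{i=1}^na_ip_i^2 .
\]
Then $\rho_1=1$ and $\pi_B=Z^{-1}e^{-U}\mu$, where $Z=\int e^{-U}\dd\mu$.
This measure is invariant under each reflection $p_i\mapsto-p_i$. Hence $M=\operatorname{diag}(m_1,\dots,m_n)$ with $m_i=\int p_i^2\,\dd\pi_B$, and $M$ commutes with $B$.

\medskip\noindent\textbf{Step 1: comparison with a rescaled cube.}
If $x$ is uniform in the unit ball of $\R^n$, then $x/|x|$ has law $\mu$ and $U(x/|x|)\ge U(x)$. Therefore
\begin{equation}\label{eq:Zup}
Z\le\int e^{-U/2}\,\dd\mu\le C\int_{[-1,1]^n}e^{-U(x)/2}\,\dd x\le C\varrho .
\end{equation}
Let $y_2,\dots,y_n$ be independent and uniform on $[-n^{-1/2},n^{-1/2}]$. Let $\lambda$ be the law of the point $p\in\mathbb S^{n-1}$ given by
\[
p_i=\rho_i^{1/2}y_i\quad(i\ge2),\qquad p_1=\Big(1-\sum_{i\ge2}\rho_iy_i^2\Big)^{1/2}\ge n^{-1/2}.
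\]
The surface element of this parametrization is at least $\varrho\,\dd y$, and $U\le1$ on its image.
So $e^{-U}\mu\ge c\varrho\lambda$, and in particular $Z\ge c\varrho$. With \eqref{eq:Zup} we obtain
\begin{equation}\label{eq:compare}
\pi_B\ge c\lambda,\qquad \int e^{U/2}\,\dd\pi_B\le C,
\end{equation}
with constants depending only on $n$.
We have $m_i\le1$ and $a_im_i\le\int U\,\dd\pi_B$, and $B:g=b_1-U$ on the sphere. Consequently
\begin{equation}\label{eq:moments}
m_i\le C\rho_i,\qquad B:G(B)B=\Var_{\pi_B}(U)\le C .
\end{equation}
(The second bound is equivalent to $D^2\psi\succeq c\,D\psi\otimes D\psi$. An inequality of this type is used by \citealp{feireisl2015}.)

\medskip\noindent\textbf{Step 2: proof of (a).}
Let $\eta\in E$. Under $\lambda$,
\[
\eta:g(p)=\eta_{11}+\sum_{i\ge2}\rho_i(\eta_{ii}-\eta_{11})y_i^2+2\sum_{i\ge2}\rho_i^{1/2}\eta_{1i}\,p_1y_i+2\sum_{2\le i<j}(\rho_i\rho_j)^{1/2}\eta_{ij}\,y_iy_j .
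\]
The $y_i$ are independent and symmetric, and $p_1$ is even in each of them.
Hence the variables $y_i^2$, $p_1y_i$ and $y_iy_j$ ($i<j$) are pairwise uncorrelated, and each has variance at least $c$.
Since a variance is the minimal mean square distance to a constant, \eqref{eq:compare} gives $\Var_{\pi_B}\ge c\Var_\lambda$. Thus
\[
\eta:G(B)\eta\ge c\Big(\sum_{i\ge2}\rho_i^2(\eta_{ii}-\eta_{11})^2+\sum_{i\ne j}\rho_i\rho_j\eta_{ij}^2\Big).
\]
Every $X\in E$ is traceless, so $X:\eta=\sum_{i\ge2}X_{ii}(\eta_{ii}-\eta_{11})+\sum_{i\ne j}X_{ij}\eta_{ij}$. By the Cauchy--Schwarz inequality,
\[
X:G(B)^{-1}X=\sup_{\eta\in E\setminus\{0\}}\frac{(X:\eta)^2}{\eta:G(B)\eta}\le C\sum_{i,j}\frac{X_{ij}^2}{\rho_i\rho_j}.
\]
For $X=S_QA$, formula \eqref{eq:S} and \eqref{eq:moments} give $|X_{ij}|\le C(m_i+m_j)|A|\le C(\rho_i+\rho_j)|A|$.
All $\rho_i$ lie in $[(1+2|B|)^{-1},1]$, so $(\rho_i+\rho_j)^2/(\rho_i\rho_j)\le4(1+2|B|)$. This proves (a).

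\medskip\noindent\textbf{Step 3: proof of (b).}
Since $M$ and $B$ commute, $\sigma(Q)=2\xi\big(BM-(M:B)M\big)$, which belongs to $E$.
We use an integration by parts that is familiar from the Bingham closure \citep{chaubal1998}.
For $\eta\in E$, the tangent field $\eta p-(p\cdot\eta p)p$ has divergence $-n\,p\cdot\eta p$ on the sphere.
Applying the divergence theorem to its product with $e^{p\cdot Bp}$ gives
\[
\frac n2\,\eta:Q=\int\big(Bp\cdot\eta p-(p\cdot Bp)(p\cdot\eta p)\big)\pi_B(\dd p)=\eta:\big(BM-(M:B)M-G(B)B\big).
\]
This is the stated formula for $\sigma$.
Put $\bar g=g-Q$. For every $\eta\in E$,
\begin{equation}\label{eq:CS}
|G(B)\eta|=\Big|\int(\eta:\bar g)\,g\,\dd\pi_B\Big|\le(\eta:G(B)\eta)^{1/2}.
\end{equation}
Taking $\eta=B$ and using \eqref{eq:moments} shows that $\sigma$ is bounded.

\medskip\noindent\textbf{Step 4: proof of (c).}
Let $X\in E$ and $\eta=G(B)^{-1}X$, which is the derivative of $B(Q)$ in the direction $X$.
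The third derivative of $\Lambda$ is the third centered moment of $g$. So differentiating the formula in (b) gives
\[
D\sigma(Q)X=\xi(n+2)G(B)\eta+2\xi\int(\eta:\bar g)(B:\bar g)\,\bar g\,\dd\pi_B .
\]
By \eqref{eq:CS}, $|\bar g|\le2$, the Cauchy--Schwarz inequality and \eqref{eq:moments},
\[
|D\sigma(Q)X|^2\le C\,\eta:G(B)\eta=C\,X:D^2\psi(Q)X\qquad(Q\in\cQ).
\]
Now take $X=Q-\tilde Q$ and $Q_r=\tilde Q+rX$, which lies in $\cQ$ for $r\in[0,1]$. Then
\[
|\sigma(Q)-\sigma(\tilde Q)|^2\le\int_0^1|D\sigma(Q_r)X|^2\,\dd r\le C\int_0^1X:D^2\psi(Q_r)X\,\dd r=C\,(B-\tilde B):X .\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:radial}}\label{sec:pf_radial}

\begin{proof}
Theorem~2 of \citet{chen2026} concerns a continuous feature map $g$ on a compact space with a reference probability measure $\mu$ of full support.
It states that $\KL(\pi_B|\mu)\to\infty$ as $|B|\to\infty$, provided that every nonzero linear functional of $g$ attains its maximum on a $\mu$-null set.
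For $0\neq\eta\in E$, the maximizers of $\eta:g(p)=p\cdot\eta p$ lie in an eigenspace of $\eta$. This is a proper subspace because $\eta$ is traceless, so the hypothesis holds.
(For these features the conclusion is also contained in \citealp{ball2010}.)

It follows that $\{B:\KL(\pi_B|\mu)\le K\}$ is compact, say contained in $\{|B|\le R\}$. Its image under $D\Lambda$ is $\{\psi\le K\}$.
For $|B|\le R$ we have $\pi_B\ge e^{-2R}\mu$. Comparing second moments and variances gives the remaining bounds.
\end{proof}

\subsubsection{Construction of weak solutions}

\begin{proposition}\label{prop:exist}
Let $(u_0,Q_0)$ have finite energy. There is a sequence of global approximate solutions $(u_N,Q_N)$ with
\begin{equation}\label{eq:unif}
\sup_{t\ge0}\cE(u_N,Q_N)+\int_0^\infty\cA_N\,\dd t\le C\big(1+\cE(u_0,Q_0)\big)
\end{equation}
that converges in $C([0,T];H^{-1}\times L^2)$, for every $T$, to a weak solution with data $(u_0,Q_0)$.
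\end{proposition}

\begin{proof}
Take $u_N(0)=\Pi_Nu_0$ and $Q_N(0)=(1-\frac1N)e^{\Delta/N}Q_0$.
These data are smooth and $Q_N(0)+I/n\succeq I/(nN)$.
By Jensen's inequality and $\psi(0)=0$, their energy is at most $\cE(u_0,Q_0)+\kappa/2$.

Fix $N$. For $\phi\in V_N$ we have $\int S_Q^*\Delta Q:\nabla\phi=-\int\partial_jQ:\partial_j(S_Q\nabla\phi)$.
Hence the equation for $u$ is an ODE whose right-hand side is locally Lipschitz on $V_N\times C^1(\T^d;\cQ)$.
The equation for $Q$ is a heat equation whose source is locally Lipschitz from the same set to $C^0$.
The contraction principle and parabolic regularity give a local smooth solution.
It continues as long as $|u|+\|Q\|_{C^1}$ is bounded and $Q$ stays in a compact subset of $\cQ$.

By \eqref{eq:energy}, $u$ is bounded in the finite-dimensional space $V_N$, so $\nabla u$ is bounded.
By \eqref{eq:KL}, Theorem~\ref{thm:fisher}(b) and the maximum principle, $\psi(Q)$ is bounded on bounded time intervals.
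Lemma~\ref{lem:radial} then confines $Q$.
Thus $(\partial_t+u\cdot\nabla-\Gamma L\Delta)Q$ is bounded on such intervals, and so is $\|Q\|_{C^1}$.
The solution is therefore global, and \eqref{eq:energy} gives \eqref{eq:unif}.

By \eqref{eq:unif} and \eqref{eq:elliptic}, $u_N$, $Q_N$ and $B(Q_N)$ are bounded in the spaces of Definition~\ref{def:weak}.
The equations then bound $\partial_tu_N$ and $\partial_tQ_N$ in $L^2(0,T;H^{-3})$.
By the Aubin--Lions lemma, a subsequence converges to some $(u,Q)$ in $C([0,T];H^{-1}\times L^2)$, in $L^2(0,T;L^2\times H^1)$ and almost everywhere, for every $T$.
Lemma~\ref{lem:radial} shows that $\psi$ is lower semicontinuous on $E$, so Fatou's lemma gives $Q\in\cQ$ almost everywhere.
Hence $B(Q_N)\to B(Q)$ almost everywhere, and therefore weakly in $L^2(0,T;L^2)$.
It follows that $H_N\to H$ weakly in that space.
Since $S_{Q_N}\to S_Q$ boundedly and almost everywhere, every term of \eqref{eq:BE} passes to the limit.
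\end{proof}

\subsubsection{Estimates that are uniform in the approximation}

\begin{proposition}[Control of the velocity gradient]\label{prop:A}
There is $C_1\ge1$, depending only on the parameters of the model, such that every approximate solution satisfies
\[
\cA'\le C_1(1+\cA)^{d-1}\cA .
\]
\end{proposition}

\begin{proof}
Put $X=S_Q\nabla u$, so that $(\partial_t+u\cdot\nabla)Q=\Gamma H+X$. Applying $\partial_t+u\cdot\nabla$ to the definition of $H$ gives
\[
(\partial_t+u\cdot\nabla)H=(L\Delta-\vartheta G^{-1}+\kappa)(\Gamma H+X)-L\,\Delta u\cdot\nabla Q-2L\,\partial_ju_k\,\partial_j\partial_kQ .
\]
We multiply this by $H$ and integrate, and we take $\phi=-L\Delta u\in V_N$ in \eqref{eq:mom}.
The two terms $\mp L\int H:(\Delta u\cdot\nabla Q)$ cancel in the sum, which reads
\[
\tfrac12\cA'+\nu L\|\Delta u\|_2^2+\Gamma L\|\nabla H\|_2^2=I_1+I_2+I_3,
\]
where
\begin{align*}
I_1&=L\int\big(\partial_j(S_Q^*H):\nabla\partial_ju-\partial_jH:\partial_j(S_Q\nabla u)\big),\\
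I_2&=-\vartheta\int H:G^{-1}(\Gamma H+X),\\
I_3&=\int\big(\kappa H:(\Gamma H+X)-2L\,\partial_ju_k\,H:\partial_j\partial_kQ-L\,\partial_ju_k\,\partial_ku_i\,\partial_ju_i\big).
\end{align*}
Let $z=(\nabla u,H)$. Then $\|z\|_2^2$ is comparable to $\cA$, and the two dissipation terms add up to at least $c\|\nabla z\|_2^2$.

In $I_1$, the terms in which $\partial_j$ does not fall on $Q$ cancel. So for every $\varepsilon>0$,
\[
|I_1|\le C\int|\nabla Q||z||\nabla z|\le\varepsilon\|\nabla z\|_2^2+C_\varepsilon\|\nabla Q\|_4^2\|z\|_4^2 .
\]
For $I_2$ we complete the square in the positive form $G^{-1}$ and apply Theorem~\ref{thm:fisher}(a):
\[
I_2\le\frac\vartheta{4\Gamma}\int X:G^{-1}X\le C\int(1+|B|)|\nabla u|^2\le C(1+\|B\|_2)\|z\|_4^2 .
\]
H\"older's inequality gives $|I_3|\le C(1+\|\nabla^2Q\|_2+\|\nabla u\|_2)\|z\|_4^2$.
Choosing $\varepsilon$ small and using \eqref{eq:elliptic}, we arrive at
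\[
\cA'+c\|\nabla z\|_2^2\le C(1+\cA)^{1/2}\|z\|_4^2 .
\]
Finally, $\|z\|_4^2\le C\|z\|_2^2+C\|z\|_2^{2-d/2}\|\nabla z\|_2^{d/2}$.
Young's inequality with exponents $4/(4-d)$ and $4/d$ gives $\cA'\le C(1+\cA)^{2/(4-d)}\cA$.
For $d\in\{2,3\}$ we have $2/(4-d)=d-1$.
\end{proof}

\begin{proposition}[Confinement of the natural parameter]\label{prop:conf}
Let $0<h\le1$ and $t\ge h$. Suppose that an approximate solution satisfies $\cE\le K$ and $\cA\le K$ on $[t-h,t]$.
Then \eqref{eq:regular} holds at time $t$, with constants depending only on $K$, $h$ and the parameters of the model.
\end{proposition}

\begin{proof}
In this proof the constants may also depend on $K$, $h$ and the order $k$, but not on $N$ or $t$.

\medskip\noindent\textbf{Step 1: the KL divergence is bounded pointwise.}
By \eqref{eq:KL} and Theorem~\ref{thm:fisher}(b),
\[
(\partial_t+u\cdot\nabla-\Gamma L\Delta)\psi(Q)\le C(1+|\nabla u|).
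\]
For $s\in[t-h/2,t]$, Duhamel's formula and Lemma~\ref{lem:nash} below give
\[
\|\psi(Q(s))\|_\infty\le Ch^{-d/2}\|\psi(Q(t-h))\|_1+C\int_{t-h}^s(s-r)^{-d/4}\big(1+\|\nabla u(r)\|_2\big)\dd r\le C,
\]
because $d/4<1$.
By Lemma~\ref{lem:radial}, $Q$ takes values in a fixed compact subset of $\cQ$ during $[t-h/2,t]$. This gives the first part of \eqref{eq:regular}.
On that interval we may also write $H=L\Delta Q-f(Q)$ for a fixed $f\in C_c^\infty(E;E)$.

\medskip\noindent\textbf{Step 2: higher derivatives.}
Put $v=(u,\nabla Q)$ and, for $k\ge1$,
\[
Y_k=1+\sum_{|\alpha|\le k}\big(\|\partial^\alpha u\|_2^2+L\|\nabla\partial^\alpha Q\|_2^2\big).
\]
Apply $\partial^\alpha$ to the two equations and test them with $\partial^\alpha u$ and $-L\Delta\partial^\alpha Q$. This gives
\begin{align*}
&\tfrac12\tfrac{\dd}{\dd t}\big(\|\partial^\alpha u\|_2^2+L\|\nabla\partial^\alpha Q\|_2^2\big)+\nu\|\nabla\partial^\alpha u\|_2^2+\Gamma L^2\|\Delta\partial^\alpha Q\|_2^2\\
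&\quad=\int\partial^\alpha\big(u\otimes u+L\nabla Q\odot\nabla Q+LS_Q^*\Delta Q-S_Q^*f(Q)\big):\nabla\partial^\alpha u\\
&\qquad+L\int\partial^\alpha\big(u\cdot\nabla Q-S_Q\nabla u+\Gamma f(Q)\big):\Delta\partial^\alpha Q .
\end{align*}
The terms $LS_Q^*\Delta\partial^\alpha Q:\nabla\partial^\alpha u$ and $-LS_Q\nabla\partial^\alpha u:\Delta\partial^\alpha Q$ cancel.
Every other term is $\nabla\partial^\alpha u$ or $\Delta\partial^\alpha Q$ multiplied by an expression of one of the forms
\[
\partial^\alpha F(Q),\qquad \partial^{\alpha'}v\,\partial^{\alpha''}v,\qquad \partial^{\alpha'}\nabla F(Q)\,\partial^{\alpha''}v,
\]
where $F$ is smooth and $|\alpha'|+|\alpha''|=|\alpha|$.
By Lemma~\ref{lem:moser} and $\|\nabla F(Q)\|_\infty\le C\|v\|_\infty$, each of these has $L^2$ norm at most $C(1+\|v\|_\infty)Y_k^{1/2}$. Hence
\begin{equation}\label{eq:Yk}
Y_k'+cY_{k+1}\le C(1+\|v\|_\infty^2)Y_k\qquad\text{on }[t-h/2,t].
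\end{equation}

By the hypothesis and \eqref{eq:elliptic}, $Y_1\le C$. Agmon's inequality gives $\|v\|_\infty^2\le C(Y_1Y_2)^{1/2}\le CY_2^{1/2}$.
So \eqref{eq:Yk} with $k=1$ bounds the integrals of $Y_2$ and of $\|v\|_\infty^2$ over $[t-h/2,t]$.
Suppose now that the integral of $Y_k$ over $[t-h',t]$ is bounded, where $h'\le h/2$.
Then $Y_k$ is bounded at some time in the first half of that interval.
From this time on, \eqref{eq:Yk} and Gr\"onwall's inequality bound $Y_k$ and the integral of $Y_{k+1}$, in particular on $[t-h'/2,t]$.
By induction every $Y_k(t)$ is bounded, and Sobolev embedding completes the proof.
\end{proof}

The approximations in Proposition~\ref{prop:exist} converge at every time.
So if \eqref{eq:regular} holds at a time $t$ for infinitely many $N$ with the same constants, then it holds at $t$ for the limit.
If the limit satisfies \eqref{eq:regular} on an interval, the equations show that it is also smooth in time there.

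\subsubsection{Proof of Theorem~\ref{thm:2d}}\label{sec:pf_2d}

\begin{proof}
\textbf{Step 1: regularity of the constructed solution.}
In this step constants may depend on an upper bound for $\cE(u_0,Q_0)$.
By Proposition~\ref{prop:A} with $d=2$ and by \eqref{eq:unif},
\[
\cA_N(t)\le\cA_N(s)\exp\Big(C_1\int_s^t(1+\cA_N)\,\dd r\Big)\le C\cA_N(s)\qquad(0\le s\le t\le s+1).
\]
Averaging over $s$ and using \eqref{eq:unif} again gives $\cA_N(t)\le C/\min(t,1)$.
Proposition~\ref{prop:conf} with $h=\min(\tau,1)/2$ now shows that the solution of Proposition~\ref{prop:exist} is regular on $[\tau,\infty)$, with constants as stated.

\medskip\noindent\textbf{Step 2: uniqueness.}
Let $(u,Q)$ and $(\tilde u,\tilde Q)$ be any two weak solutions with the same data, and fix $T$.
By Ladyzhenskaya's inequality, $u,\tilde u,\nabla Q,\nabla\tilde Q\in L^4((0,T)\times\T^2)$. Thus
\[
W:=1+|u|^2+|\tilde u|^2+|\nabla Q|^2+|\nabla\tilde Q|^2+|\nabla\tilde u|+|\Delta\tilde Q|\ \in\ L^2(0,T;L^2).
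\]
The equations also give $\partial_tu,\partial_t\tilde u\in L^2(0,T;H^{-1})$ and $\partial_tQ,\partial_t\tilde Q\in L^2(0,T;L^2)$, which justifies the tests below. Put
\[
\bar u=u-\tilde u,\quad q=Q-\tilde Q,\quad w=(-\Delta)^{-1}\bar u,\quad e=(\nabla w,q),\quad \chi=(B(Q)-B(\tilde Q)):q\ge0 .
\]
Then $\|\nabla e\|_2^2=\|\bar u\|_2^2+\|\nabla q\|_2^2$, and $|\bar u|\le C|\nabla e|$ pointwise.

Test the difference of the momentum equations with $w$, using $S_Q^*H=LS_Q^*\Delta Q-\vartheta\sigma(Q)+\kappa S_Q^*Q$.
Test the difference of the equations for $Q$ with $Lq$, using $\int(u\cdot\nabla q):q=0$. The sum is
\[
\tfrac12\tfrac{\dd}{\dd t}\big(\|\nabla w\|_2^2+L\|q\|_2^2\big)+\nu\|\bar u\|_2^2+\Gamma L^2\|\nabla q\|_2^2+\Gamma L\vartheta\int\chi=J_1+J_2+J_3,
\]
where
\begin{align*}
J_1&=L\int\big(\Delta q:S_Q\nabla w+q:S_Q\nabla\bar u\big),\qquad J_2=-\vartheta\int\big(\sigma(Q)-\sigma(\tilde Q)\big):\nabla w,\\
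J_3&=\int\big(u\otimes u-\tilde u\otimes\tilde u+L\nabla Q\odot\nabla Q-L\nabla\tilde Q\odot\nabla\tilde Q\big):\nabla w\\
&\quad+\int\big(L(S_Q^*-S_{\tilde Q}^*)\Delta\tilde Q+\kappa S_Q^*Q-\kappa S_{\tilde Q}^*\tilde Q\big):\nabla w\\
&\quad+L\int q:\big((S_Q-S_{\tilde Q})\nabla\tilde u-\bar u\cdot\nabla\tilde Q+\Gamma\kappa q\big).
\end{align*}
In $J_1$ we insert $\bar u=-\Delta w$ and integrate each term by parts once. The two terms containing $\partial_jq:S_Q\nabla\partial_jw$ cancel, leaving
\[
J_1=L\int\big(q:(\partial_jS_Q)\nabla\partial_jw-\partial_jq:(\partial_jS_Q)\nabla w\big).
\]
Since $Q\mapsto S_Q$ is bounded and Lipschitz on $\cQ$, it follows that
\[
|J_1|+|J_3|\le C\int\big(W^{1/2}|e||\nabla e|+W|e|^2\big).
\]
By Theorem~\ref{thm:fisher}(c),
\[
|J_2|\le C\int\chi^{1/2}|e|\le\Gamma L\vartheta\int\chi+C\|e\|_2^2 .
\]
Let $Y=\|\nabla w\|_2^2+L\|q\|_2^2$. The inequalities of Young and Ladyzhenskaya give
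\[
Y'+c\|\nabla e\|_2^2\le C\int W|e|^2\le C\|W\|_2\|e\|_2\big(\|e\|_2+\|\nabla e\|_2\big).
\]
As $W\ge1$, we conclude that $Y'\le C\|W\|_2^2\,Y$. Since $Y(0)=0$, Gr\"onwall's inequality gives $Y=0$ on $[0,T]$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:3d}}\label{sec:pf_3d}

\begin{proof}
Take the solution of Proposition~\ref{prop:exist} and put $a(s)=\liminf_N\cA_N(s)$.
By \eqref{eq:unif} and Fatou's lemma, $a\in L^1(0,\infty)$.
Proposition~\ref{prop:A} gives $\frac{\dd}{\dd t}(1+\cA_N)^{-2}\ge-2C_1$. Hence, with $\ell(K)=3/(8C_1K^2)$,
\begin{equation}\label{eq:life}
1+\cA_N(s)\le K\quad\Longrightarrow\quad1+\cA_N\le2K\ \text{ on }[s,s+\ell(K)].
\end{equation}
If $a(s)<\infty$, the hypothesis holds with $K=2+a(s)$ for infinitely many $N$.
By Proposition~\ref{prop:conf}, the solution is then regular on every compact subinterval of $(s,s+\ell(K))$.

Let $\mathcal T$ consist of $0$ and of all $t>0$ that have no neighborhood on which the solution is regular.
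This set is closed, and the solution is regular on every compact interval in its complement.
If $0<t\in\mathcal T$, the previous paragraph shows that $2+a(s)\ge c(t-s)^{-1/2}$ for all $s\in[0,t)$. Therefore
\[
r^{-1/2}\int_{t-r}^t(2+a(s))\,\dd s\ge c\qquad(0<r<t).
\]
For a locally integrable $f$, the set of $t$ with $\limsup_{r\to0}r^{-1/2}\int_{t-r}^{t+r}|f|\,\dd s>0$ is $\mathcal H^{1/2}$-null \citep[Section~2.4.3]{evans1992}. So $\mathcal H^{1/2}(\mathcal T)=0$.

Finally, let $\ell=\ell(3)$ and choose $T_0>\ell$ with $\int_{T_0-\ell}^\infty a\,\dd s<\ell/2$.
For each $t\ge T_0$ there is $s\in(t-\ell,t-\ell/2)$ with $a(s)\le1$.
Then $t\notin\mathcal T$, and \eqref{eq:life} gives $\cA_N\le5$ on $[t-\ell/2,t]$ for infinitely many $N$.
Proposition~\ref{prop:conf} yields \eqref{eq:regular} with constants independent of $t\ge T_0$. In particular $\mathcal T$ is compact.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:conv}}\label{sec:pf_conv}

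\begin{proof}
In both cases the solution is regular on some interval $[T_0,\infty)$. We work there and let constants depend on the solution.
By \eqref{eq:energy}, $\cA$ is integrable. By \eqref{eq:regular} and the equations, $\cA'$ is bounded. Hence $\cA(t)\to0$.
The orbit is precompact in every $C^k$. So $u(t)\to0$, and there are $t_j\to\infty$ with $Q(t_j)\to Q_\infty$, in every $C^k$.
The limit satisfies $Q_\infty+I/n\succeq\delta I$ and $H(Q_\infty)=0$.

The gap $\Phi(t)=\cE(u(t),Q(t))-\cF(Q_\infty)$ decreases to zero.
If it vanishes at a finite time, the solution is stationary from then on. So assume $\Phi>0$.
By precompactness there is $r>0$ such that Lemma~\ref{lem:simon} below applies to $Q(t)$ whenever $\|Q(t)-Q_\infty\|_2<r$.
Since $2(1-\beta)\ge1$, Poincar\'e's inequality gives $\|u\|_2^{2(1-\beta)}\le C\|\nabla u\|_2$. At such times, therefore,
\begin{equation}\label{eq:loj}
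\Phi^{1-\beta}\le C\cA^{1/2}.
\end{equation}
The equation for $Q$ gives $\|\partial_tQ\|_2\le C\cA^{1/2}$. Combining this with \eqref{eq:energy} and \eqref{eq:loj}, we get
\begin{equation}\label{eq:length}
-\tfrac{\dd}{\dd t}\Phi^\beta\ge c\,\Phi^{\beta-1}\cA\ge c\|\partial_tQ\|_2 .
\end{equation}
Choose $j$ with $\|Q(t_j)-Q_\infty\|_2+c^{-1}\Phi(t_j)^\beta<r$, where $c$ is the last constant in \eqref{eq:length}.
Integrating \eqref{eq:length} shows that $\|Q(t)-Q_\infty\|_2$ cannot reach $r$ after time $t_j$.
So \eqref{eq:loj} and \eqref{eq:length} hold for all $t\ge t_j$, and
\[
\|Q(t)-Q_\infty\|_2\le C\Phi(t)^\beta,\qquad \Phi'\le-c\,\Phi^{2-2\beta}.
\]
Thus $\Phi=\mathcal O(t^{-1/(1-2\beta)})$ if $\beta<\frac12$, and $\Phi=\mathcal O(e^{-ct})$ if $\beta=\frac12$.
The interpolation inequality $\|f\|_{H^k}^2\le C\|f\|_2\|f\|_{H^{2k}}$ and \eqref{eq:regular} give $\|Q-Q_\infty\|_{C^k}\le C_k\Phi^{\beta/2}$.
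Finally, $\frac12\|u\|_2^2\le\Phi+C\|Q-Q_\infty\|_{C^1}$, and the same interpolation applies to $u$.
\end{proof}

\subsection{Details of Example~\ref{ex:sharp}}\label{sec:ex}

Since $A$ is antisymmetric, $S_QA=AQ-QA$.
Differentiating the identity $B(e^{rA}Qe^{-rA})=e^{rA}B(Q)e^{-rA}$ at $r=0$ gives $G(B)^{-1}S_QA=AB-BA$. Hence
\[
S_QA:G(B)^{-1}S_QA=2b\,(m_1-m_2).
\]
By \eqref{eq:moments}, $m_i\le C/(1+b)$ for $i\ge2$, so $m_1-m_2\to1$.
The second bound in \eqref{eq:moments} shows that the smallest eigenvalue of $G(B)$ is at most $C/|B|^2$.

\subsection{Additional results}

The first lemma is due to \citet{nash1958}. We recall its proof to show that the constant does not depend on the drift.

\begin{lemma}\label{lem:nash}
Let $u$ be smooth and divergence free, and let $P_{s,t}$ be the solution operator of $\partial_tf+u\cdot\nabla f=\Gamma L\Delta f$ on $\T^d$.
Then $P_{s,t}$ preserves order, and there is $C=C(d,\Gamma L)$ with
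\[
\|P_{s,t}f\|_\infty\le C(t-s)^{-d/(2r)}\|f\|_r\qquad(r\in\{1,2\},\ 0<t-s\le1).
\]
\end{lemma}

\begin{proof}
The operator preserves order by the maximum principle. It also preserves integrals, so it contracts $L^1$.
Along a solution, $\frac{\dd}{\dd t}\|f\|_2^2=-2\Gamma L\|\nabla f\|_2^2$.
Apply Nash's inequality $\|f\|_2^{2+4/d}\le C\|\nabla f\|_2^2\|f\|_1^{4/d}$ to the part of $f$ of mean zero and integrate. This gives $\|P_{s,t}\|_{L^1\to L^2}\le C(t-s)^{-d/4}$.
The adjoint equation has the same form, so the same bound holds from $L^2$ to $L^\infty$.
Composing the two bounds gives the case $r=1$.
\end{proof}

\begin{lemma}[Moser's inequalities]\label{lem:moser}
If $|\alpha'|+|\alpha''|\le k$, then
\[
\|\partial^{\alpha'}f_1\,\partial^{\alpha''}f_2\|_2\le C_k\big(\|f_1\|_\infty\|f_2\|_{H^k}+\|f_1\|_{H^k}\|f_2\|_\infty\big).
\]
If $F$ is smooth on $E$ and $\|Q\|_\infty\le1$, then $\|F(Q)\|_{H^k}\le C_{k,F}(1+\|Q\|_{H^k})$.
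\end{lemma}

For a proof see \citet[Chapter~13, Section~3]{taylor2011}.

\begin{lemma}[{\L}ojasiewicz--Simon inequality]\label{lem:simon}
Let $Q_\infty:\T^d\to\cQ$ be smooth with $H(Q_\infty)=0$. There are $\varepsilon,C>0$ and $\beta\in(0,\frac12]$ such that
\[
|\cF(Q)-\cF(Q_\infty)|^{1-\beta}\le C\|H(Q)\|_2\qquad\text{whenever }\|Q-Q_\infty\|_{C^3}<\varepsilon .
\]
If the linearization of $H$ at $Q_\infty$ is injective, one can take $\beta=\frac12$.
\end{lemma}

\begin{proof}
The integrand of $\cF$ is uniformly convex in $\nabla Q$ and is analytic for $Q$ near the compact set $Q_\infty(\T^d)$. Its $L^2$ gradient is $-H$.
The first claim is therefore Theorem~3 of \citet{simon1983}.
For the second, put $q=Q-Q_\infty$. An injective elliptic operator on $\T^d$ is bounded below, so $\|H(Q)\|_2\ge c\|q\|_{H^2}-C\|q\|_\infty\|q\|_2$.
Since $Q_\infty$ is a critical point, $|\cF(Q)-\cF(Q_\infty)|\le C\|q\|_{H^1}^2$. The claim follows for small $\varepsilon$.
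\end{proof}

\section{Conclusion}

For every flow-alignment parameter, the two-dimensional Beris--Edwards system with the Ball--Majumdar potential has a unique weak solution for data of finite energy. This solution is smooth and strictly physical for positive times and converges to an equilibrium.
As for log-linear policies, a radially unbounded KL divergence confines the natural parameter.
The additional fact needed in the presence of a fluid is that the flow moves the order parameter only in directions where the Fisher information degenerates slowly.
In three dimensions, we leave open whether strict physicality persists at the possible singular times when $\xi\neq0$.

\end{document}
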